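\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Xh}{\widehat{X}}
\newcommand{\Wh}{\widehat{W}}
\newcommand{\fro}[1]{\lVert #1\rVert_F}
\newcommand{\nr}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\base}{\mathrm{BASE}}
\newcommand{\qep}{\mathrm{QEP}}
\newcommand{\one}{\mathrm{ONE}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ntr}{\overline{tr}}
\DeclareMathOperator{\diag}{diag}

\title{Does Quantization Error Compensation Survive on New Inputs?\\
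A Factor-of-Two Law for Deep Nonlinear Networks\\ and a Way Around It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many post-training quantizers refit each layer on $N$ calibration inputs in order to cancel the error of the preceding layers. We determine the effect of this refitting on new inputs, for nonlinear networks of large width $d$ and any depth $L$, with well-scaled but otherwise arbitrary weights in random neuron bases. The results hold at fine resolution and for $N\gg d$, with remainders that are uniform in depth. At full strength there is a conservation law: the output error on the calibration set and the output error on new inputs add up to twice the error obtained with unlimited calibration data. The first vanishes when $Ld\gg N$, so the second doubles. For centred ReLU networks, full compensation then does worse than none. For orthogonal weights and isotropic inputs we find both errors in closed form for every strength $\alpha$ and every damping. An effective strength $\alpha$ helps at all values of $Ld/N$ exactly when $\alpha\le3-1/\theta$, for an explicit constant $\theta$ of the activation; for ReLU the threshold is $4/\pi-1$. Using a fresh calibration set at each layer replaces the factor of two by exponential growth. Finally, compensating only the rounding of the preceding layer recovers the whole unlimited-data gain from $N\gg d$ inputs, at any depth. For orthogonal weights this scheme has a guarantee for every input distribution on the sphere.
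\end{abstract}

\section{Introduction}

A layer-wise quantizer such as GPTQ \cite{gptq} rounds the weight matrices of a network in order, guided by a calibration set. Recent methods insert a least-squares step before each rounding, so that the layer maps the already quantized activations as closely as possible to the original pre-activations \cite{qep,gptaq,qronos,nestquant,watersic}. This compensation is applied with caution in practice. The authors of \cite{qep} halve it to limit overfitting, those of \cite{qronos} restart it at every block, and those of \cite{watersic} mix it with the uncompensated objective.

What a user needs to know is whether compensation lowers the output error of a nonlinear network on inputs outside the calibration set, and how large that set must be. A natural guess is that $N\gg d$ inputs suffice, because each layer solves a regression with $d$ regressors. We show that the guess is wrong for the usual scheme, find the correct law, and give a scheme for which the guess is right.

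The closest earlier result is due to Guo \cite{guo}. It shows that, in a linear network with dithered rounding, compensation cannot increase the mean-square output error on the calibration set. That paper also gives ReLU counterexamples, and a bound for ReLU networks in which no unit changes state. It leaves open new inputs, changes of state, other activations, damping, and rounding feedback recomputed along the trajectory. The bounds of \cite{spfq,qronostheory} and the generalization bounds for GPTQ in \cite{george} do not compare the output errors of a compensated and an uncompensated network on new inputs.

The mechanism is as follows. After one nonlinearity, only a fraction $\theta$ of a rounding error is linearly predictable from the activations. At full strength the next layer removes that fraction. Every later layer still finds, by chance, a fraction of order $d/N$ of the remainder in the span of its own calibration activations. Removing it lowers the calibration error and raises the error on new inputs by the same amount. After many more than $N/d$ layers, all of the remainder has been transferred.

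\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{A conservation law} (Section~\ref{sec:full}). At full strength, the errors on calibration and on new inputs add up to twice the unlimited-data error (Theorem~\ref{thm:cons}). In a deep network, full compensation therefore helps only if its unlimited-data gain exceeds $3$~dB. For centred ReLU it never does (Corollary~\ref{cor:relu}).
\item \textbf{The dependence on strength, damping and depth} (Section~\ref{sec:alpha}). For orthogonal weights, Theorem~\ref{thm:law} gives both errors as explicit functions of the strength and of $Ld/N$. Corollary~\ref{cor:phase} identifies the safe strengths. It also shows that a constant strength approaches the unlimited-data gain only when $N\gg Ld$. Fresh calibration data make matters worse (Proposition~\ref{prop:fresh}).
\item \textbf{A scheme whose calibration cost does not grow with depth} (Section~\ref{sec:one}). One-step compensation attains the unlimited-data error when $N\gg d$. With orthogonal weights it has a guarantee for every input distribution on the sphere. For ReLU, $N\ge25d$ already makes it better than no compensation (Theorem~\ref{thm:one}).
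\end{enumerate}

Section~\ref{sec:setting} fixes the model. Section~\ref{sec:layer} derives a recursion for one layer, and the next three sections solve it across the network.

\paragraph{Scope.} We study wide feedforward networks with random neuron bases, dithered rounding and a small step. We make no claim that trained transformers satisfy the hypotheses. Activation states are not assumed to be stable: for the usual scheme with entrywise rounding, the formulas remain valid for a small step that is fixed as the width grows (Appendix~\ref{app:step}).

\section{Setting}\label{sec:setting}

All weight matrices are $d\times d$. We write $\ntr=\tr/d$, and $\nr{\cdot}$ for the Euclidean or operator norm. The teacher network is
\[
x_1=x,\qquad u_l=W_lx_l\quad(l\le L),\qquad x_{l+1}=\sigma(u_l)\quad(l<L),
\]
with output $u_L$. Let $g$ be a standard Gaussian variable.

\begin{enumerate}[label=(H\arabic*),leftmargin=*,itemsep=2pt]
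\item The activation $\sigma$ is Lipschitz and not linear. Outside a finite set it is $C^1$ and non-zero. It is standardized: $\E\sigma(g)=0$ and $\E\sigma(g)^2=1$. Put
\[
a=\E\sigma'(g),\qquad b^2=1-a^2,\qquad \chi=\E\sigma'(g)^2,\qquad \theta=a^4/\chi .
\]
\item $W_l=O_{l+1}A_lO_l^\top$. The $A_l$ are deterministic and invertible, with norms bounded in $d$. The matrices $O_2,\dots,O_L$ are independent and Haar orthogonal, and $O_1=O_{L+1}=I$.
\item The input is independent of the weights, centred and almost surely non-zero. It is the image of a standard Gaussian vector under a map whose Lipschitz constant is bounded in $d$. Its covariance $\Sigma_1$ and the matrices $\Sigma_{l+1}=a^2A_l\Sigma_lA_l^\top+b^2I$ satisfy $K^{-1}I\preceq\Sigma_l\preceq KI$ for $l\le L$, and $\ntr(A_l\Sigma_lA_l^\top)=1$ for $l<L$.
\end{enumerate}

The Hermite expansion of $\sigma$ gives $a^2<1<\chi$. Throughout, \emph{ReLU} means the function $\max(s,0)$ shifted and scaled to satisfy (H1). For it,
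\[
a^2/\chi=\tfrac12,\qquad \theta=\frac{\pi}{4(\pi-1)}\approx0.367 .
\]

In a linear network the rotations in (H2) would cancel. They randomize only the bases in which $\sigma$ acts; the spectra of the layers and their mutual alignment are free, subject to (H3). Independent Gaussian weights are included when $\ntr\Sigma_1=1$, by conditioning on the $A_l$ and rescaling each by $1+o(1)$. In that case $K$ does not depend on $L$, because a product of $j$ such matrices has norm at most $j+1+o(1)$ by Chevet's inequality \cite{vershynin}. The \emph{orthogonal model} is the case in which all $A_l$ are orthogonal and $\Sigma_1=I$.

\paragraph{Schemes.} Let $X_l$ and $\Xh_l$ be the $d\times N$ teacher and quantized activations of $N$ independent calibration inputs. For a damping $\lambda>0$ put $\Psi(X)=X^\top(XX^\top+N\lambda I)^{-1}$. Layer $l$ rounds a target $W_l^*$, where $W_1^*=W_1$ and, for $l\ge2$,
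\begin{align*}
\base:\quad&W_l^*=W_l,\\
\qep:\quad&W_l^*=W_l+\alpha\,W_l(X_l-\Xh_l)\Psi(\Xh_l),\qquad\alpha\in[0,1],\\
\one:\quad&W_l^*=W_l+W_l(X_l^\circ-\Xh_l)\Psi(\Xh_l),\qquad X_l^\circ=\sigma(W_{l-1}^*\Xh_{l-1}).
\end{align*}
QEP is the scheme of \cite{qep}. ONE is \emph{one-step compensation}: its reference $X_l^\circ$ is what the preceding layer would have produced had its target not been rounded.

The rounded weight is
\[
\Wh_l=W_l^*+tE_l,\qquad E_l=d^{-1/2}\,\Xi_lF_l .
\]
The entries of the $\Xi_l$ are independent, uniform, centred and of unit variance, and they are independent of the teacher and the inputs. The matrix $F_l$ is a continuous function of $\Xh_l\Xh_l^\top/N$, with $\nr{F_l(H)}/(1+\nr H)$ bounded in $H$ and $d$. Entrywise subtractive dither on an unbounded grid gives $F_l=\sqrt{\nu_l}\,I$ \cite{graystockham}. Dithered GPTQ with damping gives $F_l=\sqrt{\nu_l}\,(I+U)^{-1}$, where $U$ is its feedback matrix (see \cite[Section~3.3]{guo}). The feedback may be recomputed along each trajectory.

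\paragraph{Errors.} For a scheme and a new, independent input, define
\[
\cR=\lim_{t\downarrow0}\frac{\E\nr{\widehat u_L-u_L}^2}{t^2d},
\]
and define $\cC$ in the same way for a calibration input. Expectations are over all randomness. Almost surely the hidden pre-activations avoid the exceptional set of (H1). The derivatives $\delta_l$ of $\widehat x_l$ and $v_l$ of $\widehat u_l$ at $t=0$ therefore exist. Let $\Delta_l$ and $V_l$ collect them over the calibration set. For QEP,
\begin{equation}\label{eq:lin}
\delta_1=0,\qquad v_l=W_l\bigl(\delta_l-\alpha\Delta_l\Psi(X_l)x_l\bigr)+E_lx_l,\qquad \delta_{l+1}=\sigma'(u_l)\odot v_l ,
\end{equation}
where $F_l$ is now evaluated on the teacher's activations. The difference quotients are bounded by polynomials in the norms of the inputs. By dominated convergence, $\cR$ and $\cC$ equal $\E\nr{v_L}^2/d$ on a new input and on a calibration input, respectively.

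We let $d\to\infty$ with $d/N\to\gamma>0$ and with $L$ and $\lambda$ fixed. Put $\eps=\sqrt\gamma+\lambda$. Unless stated otherwise, $\eps$ is below a threshold depending only on $\sigma$ and $K$. \emph{The constants $C$ depend only on $\sigma$ and $K$, and not on the depth.}

\paragraph{Deterministic quantities.} Put $\kappa=b^2/K$ and $M_l=a\,\Sigma_l^{1/2}A_l^\top\Sigma_{l+1}^{-1/2}$. Then
\begin{equation}\label{eq:M}
M_l^\top M_l=I-b^2\Sigma_{l+1}^{-1}\preceq(1-\kappa)I .
\end{equation}
Define, backwards from $Q_L=I$,
\[
G_l=A_l^\top Q_lA_l,\qquad Q_{l-1}=a^2G_l+(\chi-a^2)\ntr(G_l)\,I .
\]
Let $\Omega_l=\Sigma_l^{1/2}\,\E[O_l^\top F_l^\top F_lO_l]\,\Sigma_l^{1/2}$, which is $\nu_l\Sigma_l$ for entrywise rounding. Set
\begin{equation}\label{eq:w}
w_l=\ntr(Q_l)\ntr(\Omega_l),\qquad
\theta_l=\frac{a^2}{\chi}\,\frac{\ntr(M_l^\top\Omega_lM_l)}{\ntr\Omega_l}\le(1-\kappa)\frac{a^2}{\chi},
\end{equation}
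with $\theta_l=0$ if $l=L$ or $\Omega_l=0$. Finally put
\[
\cB=\sum_{l=1}^Lw_l,\qquad \cI=\sum_{l=1}^L(1-\theta_l)w_l .
\]
We shall see that $\cB$ is the error without compensation, and that $\cI$ is the error of full compensation with unlimited data. We write $P\simeq P'$ when $|P-P'|\le C\eps\cB+o(1)$.

\paragraph{Summary of the results.} Table~\ref{tab:map} evaluates our formulas for ReLU.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}llccccc@{}}
\toprule
Scheme & Inputs & $\tau=0$ & $\tau=1$ & $\tau=2$ & $\tau=4$ & $\tau\to\infty$\\
\midrule
QEP, $\alpha=1$ (Thm.~\ref{thm:law}) & calibration & $0.633$ & $0.336$ & $0.178$ & $0.050$ & $0$\\
QEP, $\alpha=1$ & new & $0.633$ & $0.930$ & $1.088$ & $1.216$ & $1.267$\\
QEP, $\alpha=\frac12$ & new & $0.697$ & $0.834$ & $0.916$ & $0.992$ & $1.034$\\
QEP, $\alpha=\frac14$ & new & $0.798$ & $0.857$ & $0.899$ & $0.949$ & $0.998$\\
QEP, $\alpha=1$, fresh sets (Prop.~\ref{prop:fresh}) & new & $0.633$ & $1.193$ & $2.247$ & $7.974$ & $\infty$\\
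ONE (Thm.~\ref{thm:one}) & new & $0.633$ & $0.633$ & $0.633$ & $0.633$ & $0.633$\\
\bottomrule
\end{tabular}
\caption{Output error divided by that of BASE, for ReLU in the orthogonal model with the same entrywise step in all layers. The values are limits as $L\to\infty$, $\gamma,\lambda\to0$ and $\gamma L\to\tau$. A value above $1$ means that compensation hurts.}\label{tab:map}
\end{table}

\section{One layer: a recursion for five moments}\label{sec:layer}

We write $Z=O_*(s)$, or $Z=o_*(s)$, if for every $p<\infty$ the $L^p$ norm of $Z/s$ is bounded, or tends to zero, as $d\to\infty$. Bounds in terms of $d$ may depend on all fixed parameters. The letters $B$ and $B'$ denote deterministic symmetric matrices with norms bounded in $d$. We use concentration on $SO(m)$: a function that is $1$-Lipschitz in the Frobenius norm deviates from its mean by more than $s$ with probability at most $2e^{-cms^2}$, for a universal $c>0$ \cite[Chapter~5]{meckes}.

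\subsection{Two inputs through one nonlinearity}

Let $O$ be Haar orthogonal and independent of a $\sigma$-field that we call the past. Write $\E_O$ for expectation given the past. Let $u,u'$ be determined by the past, with
\begin{equation}\label{eq:pairhyp}
\nr u^2-d,\quad\nr{u'}^2-d,\quad\ip u{u'}\quad\text{all }O_*(\sqrt d).
\end{equation}
Put $h(s)=\sigma(s)-as$, so that $\E h(g)=\E gh(g)=0$ and $\E h(g)^2=b^2$. Define
\[
n=O^\top h(Ou),\qquad x_+=au+n,\qquad J=O^\top\diag\bigl(\sigma'(Ou)\bigr)O,
\]
and define $n',x_+',J'$ from $u'$ in the same way.

\begin{lemma}[Activations]\label{lem:act}
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item $\nr n^2-b^2d$, $\ip nu$, $\ip n{u'}$ and $\ip n{n'}$ are $O_*(\sqrt d)$. Moreover $\E_O\ip n{u'}$ and $\E_O\ip n{n'}$ are $o_*(\sqrt d)$, and $\E\ip n{n'}^2=b^4d+o(d)$.
\item $x_+^\top Bx_+=a^2u^\top Bu+b^2\tr B+O_*(\sqrt d)$. If $u^\top Bu'=O_*(\sqrt d)$, then $x_+^\top Bx_+'=O_*(\sqrt d)$ and
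\[
\E_O\,x_+^\top Bx_+'=a^2u^\top Bu'+o_*(\sqrt d).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $U=(u,u')$, and let $Z$ be an independent standard Gaussian $d\times2$ matrix with rows $Z_i$. Given the past, $OU$ has the law of $Z\Lambda$, where
\[
\Lambda=(Z^\top Z)^{-1/2}(U^\top U)^{1/2}=I+O_*(d^{-1/2}).
\]
Each inner product in (a) has the form $P(\Lambda)=\sum_ih((Z_i\Lambda)_1)\,\psi((Z_i\Lambda)_j)$, with $\psi\in\{h,\mathrm{id}\}$ and $j\in\{1,2\}$. Since $h$ is Lipschitz,
\begin{equation}\label{eq:Plip}
|P(\Lambda)-P(\Lambda')|\le C(d+\fro Z^2)(1+\nr\Lambda+\nr{\Lambda'})\nr{\Lambda-\Lambda'} .
\end{equation}
Thus $P(\Lambda)=P(I)+O_*(\sqrt d)$. As $P(I)$ is a sum of independent terms, the first claims follow.

Now let $j=2$. Fix $r$ and a deterministic $\Lambda'$ with $\nr{\Lambda'-I}\le r/\sqrt d$. Then $P(\Lambda')-P(I)$ is a sum of $d$ independent terms with second moments $O(1/d)$. By Mehler's formula, each has mean $h_0\psi_0+\varrho h_1\psi_1+O(\varrho^2)$. Here $\varrho$ is the correlation of the two coordinates of $Z_i\Lambda'$, and $h_k,\psi_k$ are the Hermite coefficients of the two rescaled functions. The numbers $\varrho,h_0,\psi_0,h_1$ are all $O(d^{-1/2})$, so this mean is $O(1/d)$. Hence $P(\Lambda')-P(I)$ is bounded in $L^2$.

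The ball of radius $r/\sqrt d$ about $I$ has a net of mesh $\eta/\sqrt d$ whose size does not depend on $d$. Apply the last bound on the net and \eqref{eq:Plip} off it, and let $d\to\infty$, $\eta\to0$ and $r\to\infty$, in that order. This shows that $(P(\Lambda)-P(I))/\sqrt d\to0$ in probability. The ratio is $O_*(1)$, hence $o_*(1)$. Finally, $P(I)$ is independent of the past and centred, and it has variance $b^4d$ when $\psi=h$.

(b) Split $n=n_\parallel+n_\perp$ along the span of $u,u'$ and its complement, and likewise $n'$. For every $p$, we have $U^\top U\succeq\frac d2I$ outside an event of probability $O(d^{-p})$. By (a), $\nr{n_\parallel}$ and $\nr{n'_\parallel}$ are therefore $O_*(1)$.

Multiplying $O$ on the right by a rotation that fixes $u$ and $u'$ preserves its law and $OU$, and rotates the pair $(n_\perp,n'_\perp)$. Average over such rotations and use concentration. In the expansion of $x_+^\top Bx_+'$, the terms with exactly one perpendicular factor are conditionally centred and $O_*(\sqrt d)$. The term $n_\perp^\top Bn'_\perp$ equals $\ntr(B)\ip n{n'}+O_*(1)$ plus a conditionally centred $O_*(\sqrt d)$ term. The remaining terms, apart from $a^2u^\top Bu'$, are $O_*(\sqrt d)$. The same expansion applies to $x_+^\top Bx_+$. This gives the first two claims.

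For the last claim, $n_\parallel^\top Bn_\parallel'=O_*(1)$, and the hypothesis on $u^\top Bu'$ gives
\[
u^\top Bn'_\parallel=d^{-1}(u^\top Bu)\ip u{n'}+O_*(1),
\]
and symmetrically for $n_\parallel^\top Bu'$. By (a), these two terms and $\ip n{n'}$ have conditional means $o_*(\sqrt d)$.
\end{proof}

\begin{lemma}[Jacobians]\label{lem:jac}
Let $\mathcal G$ be generated by the past and by $Ou,Ou',x_+,x_+'$. Up to matrices whose nuclear norms are bounded in $d$,
\begin{align*}
\E[JBJ'\mid\mathcal G]&=(a^2+o_*(1))B+o_*(1)I,\\
\E[JBJ\mid\mathcal G]&=(a^2+o_*(1))B+\bigl((\chi-a^2)\ntr B+o_*(1)\bigr)I .
\end{align*}
\end{lemma}

\begin{proof}
Reveal first $Ou,Ou'$, and then the images under $O^\top$ of the now known vectors $\sigma(Ou),\sigma(Ou')$. This reveals exactly the restriction of $O$ to $\mathcal V=\mathrm{span}(u,u',x_+,x_+')$. Given $\mathcal G$, we may thus replace $O$ by $OQ$, where $Q$ is Haar among the orthogonal maps fixing $\mathcal V$ pointwise. This replaces $J$ by $Q^\top JQ$, and likewise $J'$.

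Compress $J,J',B$ to $\mathcal V^\perp$, which has dimension $m\ge d-4$. The product changes by a matrix of bounded rank and norm. On $\mathcal V^\perp$, the map
\[
B\longmapsto\E_Q[Q^\top JQ\,B\,Q^\top J'Q]
\]
is self-adjoint and commutes with orthogonal conjugation. By Schur's lemma it multiplies traceless symmetric matrices by a scalar $c$, and it multiplies $I$ by $\tr(JJ')/m$. Its trace on symmetric matrices is $\frac12(\tr J\tr J'+\tr JJ')$. Hence $c=\ntr J\,\ntr J'+O(1/d)$.

In the coupling of Lemma~\ref{lem:act}, $\E|\sigma'((Z_i\Lambda)_j)-\sigma'(Z_{ij})|\to0$, because $\sigma'$ is bounded and almost everywhere continuous. By the law of large numbers, $\ntr J$ and $\ntr J'$ tend to $a$, $\ntr(JJ')$ tends to $a^2$, and $\ntr(J^2)$ tends to $\chi$, in every $L^p$. This gives the first formula. The same argument with $J$ in place of $J'$ gives the second.
\end{proof}

\subsection{Bounds along the network}

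From here on we express $x_l,\delta_l$ in the basis $O_l$ and $u_l,v_l$ in the basis $O_{l+1}$. Then $u_l=A_lx_l$, and $W_l$ becomes $A_l$ in \eqref{eq:lin}. With $O=O_{l+1}$ we have $x_{l+1}=x_+$ and $\delta_{l+1}=Jv_l$. The past is generated by all inputs and by $O_2,\dots,O_l$.

Write $\E_x$ for the average over a new input and $\E_\Xi$ for the average over the rounding. Whiten the activations by $y_l=\Sigma_l^{-1/2}x_l$ and $Y_l=\Sigma_l^{-1/2}X_l$, and put
\[
H_l=Y_lY_l^\top/N,\qquad \bar H_l=\E_x[y_ly_l^\top],\qquad R_l=(H_l+\lambda\Sigma_l^{-1})^{-1}.
\]
Call a random matrix \emph{near the identity} if it equals $I+Z_1+Z_2$ with $\nr{Z_1}\le C\eps$, $\nr{Z_2}=O_*(1)$ and $\fro{Z_2}=o_*(\sqrt d)$. A product of two such matrices is again near the identity. Let $X_l',\Delta_l',V_l'$ be the matrices formed from $N$ new inputs.

\begin{lemma}\label{lem:net}
For every $l$:
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
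\item For two independent inputs, $x_l^\top Bx_l=\tr(B\Sigma_l)+O_*(\sqrt d)$ and $x_l^\top Bx_l'=O_*(\sqrt d)$.
\item $X_l,\Delta_l,V_l$ and their primed versions have operator norms $O_*(\sqrt d)$. Given the teacher and the inputs, $(V_l,V_l')$ is a linear function of the $\Xi_k$, of norm $O_*(1)$ between Frobenius norms.
\item $H_l$, $\bar H_l$ and $R_l$ are near the identity.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $l=1$ this follows from the $L^p$ Gaussian Poincar\'e inequality. If it holds at $l$, the normalization in (H3) gives \eqref{eq:pairhyp}, and Lemma~\ref{lem:act}(b) gives it at $l+1$.

(b) The columns of $X_1$ are independent, centred and sub-Gaussian, so $\nr{X_1}=O_*(\sqrt d)$ \cite{vershynin}. Suppose that $U=A_lX_l$ has norm $O_*(\sqrt d)$. For unit vectors $p,q$, the function $O\mapsto p^\top\sigma(OU)q$ is $C\nr U$-Lipschitz. Its means on the two components of the orthogonal group differ by at most $C\nr U$. Concentration and a union bound over nets of total size $9^{d+N}$ give
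\[
\nr{\sigma(OU)-\E_O\sigma(OU)}=O_*(\sqrt d).
\]
For a column $u$ of $U$, compare a coordinate of $Ou$ with a Gaussian and use $\E\sigma(g)=0$. This bounds each entry of $\E_O\sigma(Ou)$ by $C(|\nr u/\sqrt d-1|+d^{-1/2})=O_*(d^{-1/2})$. So $\E_O\sigma(OU)$ has norm $O_*(\sqrt d)$, and so has $X_{l+1}$.

Since $\nr{\Psi(X)}\le(4N\lambda)^{-1/2}$, every operation in \eqref{eq:lin} now has norm $O_*(1)$ between Frobenius norms. Given the teacher and the inputs, $p^\top V_lq$ is therefore sub-Gaussian with parameter $O_*(1)$. A second net argument bounds $\nr{V_l}$, and likewise the other error matrices.

(c) By (b) and Jensen's inequality, $\nr{H_l}$ and $\nr{\bar H_l}$ are $O_*(1)$. Put $D_l=\E_x[x_lx_l^\top]-\Sigma_l$. Then $D_1=0$ and
\[
D_{l+1}=a^2A_lD_lA_l^\top+a\,\E_x[nu^\top+un^\top]+\bigl(\E_x[nn^\top]-b^2I\bigr).
\]
With two independent inputs, Lemma~\ref{lem:act}(a) gives
\begin{align*}
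\E\fro{\E_x[nu^\top]}^2&=\E\ip n{n'}\ip u{u'}=o(d),\\
\E\fro{\E_x[nn^\top]-b^2I}^2&=\E\ip n{n'}^2-2b^2\E\nr n^2+b^4d=o(d).
\end{align*}
So $\E\fro{D_l}^2=o(d)$, which settles $\bar H_l$.

For $H_l$ we use \cite[Theorem~2.1]{yaskov}. It states that if $(y^\top Zy-\tr Z)/d\to0$ in probability for every sequence of matrices $Z$ of bounded norm, then the sample covariance of $N$ independent copies of $y$ has the Marchenko--Pastur limit. For $\gamma<1$ this limit is supported on $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$. Given the teacher, $y_l$ is a Lipschitz function of a Gaussian vector. Thus $y_l^\top Zy_l$ has mean $\tr(Z\bar H_l)$ and, by the Poincar\'e inequality, variance $O(\tr\bar H_l)$. The hypothesis therefore holds conditionally on the teacher, along any subsequence on which $\fro{\bar H_l-I}^2/d\to0$ almost surely.

Hence, in probability, only $o(d)$ eigenvalues of $H_l$ lie outside $[1-3\sqrt\gamma,1+3\sqrt\gamma]$. Let $H^\circ$ be obtained by replacing them by $1$. Both $H^\circ$ and $(H^\circ+\lambda\Sigma_l^{-1})^{-1}$ are within $C\eps$ of $I$. They differ from $H_l$ and $R_l$ by matrices of rank $o(d)$ and norm $O_*(1)$, since $\nr{R_l}\le K/\lambda$.
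\end{proof}

\subsection{The recursion}

The $\Xi_k$ are independent and centred, and \eqref{eq:lin} is linear in them. So $\cR$ and $\cC$ are sums of contributions of single layers. \emph{In the proofs we keep one noisy layer $k$, and write $w=w_k$.} We also allow the strength $\alpha_l$ to depend on the layer.

For $k<l\le L$, let $c_l$ and $p_l$ be the values of $\E[\delta_l^\top G_l\delta_l]/d$ on a calibration input and on a new input. Put $c_{L+1}=\cC$ and $p_{L+1}=\cR$. The empirical and the true correlation of the error with the activations are
\[
S_l=\Delta_lY_l^\top/N,\qquad T_l=\E_x[\delta_ly_l^\top].
\]
Define two positive semidefinite forms on random matrices, the second for $l<L$:
\[
\ip ST_l=\E\ntr(S^\top G_lT),\qquad [S,T]_l=a^2\,\E\ntr\bigl(M_l^\top S^\top A_l^\top G_{l+1}A_lTM_l\bigr).
\]
Since $a^2G_{l+1}\preceq Q_l$, \eqref{eq:M} gives $[S,S]_l\le(1-\kappa)\ip SS_l$. The remaining three moments are
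\[
e_l=\ip{S_l}{S_l}_l,\qquad z_l=\ip{S_l}{T_l}_l,\qquad f_l=\ip{T_l}{T_l}_l .
\]
The scalars that occur are finite in number and bounded in $d$. It suffices to argue along subsequences on which they all converge, so we omit terms $o(1)$. Constants in the $O(\cdot)$ terms involving $\eps$ or $\gamma$ depend only on $\sigma$ and $K$.

\begin{proposition}[Moment recursion]\label{prop:rec}
We have $p_{k+1}=w$ and $c_{k+1}=w+O(\eps w)$. If $k<L$, each of $e_{k+1},z_{k+1},f_{k+1}$ equals $\theta_kw+O(\eps w)$. For $k<l\le L$, with $\alpha=\alpha_l$ and $\beta=1-\alpha$,
\begin{align}
c_{l+1}&=c_l-(1-\beta^2)e_l+O(\eps\alpha e_l),\label{eq:c}\\
p_{l+1}&=p_l-2\alpha z_l+\alpha^2e_l+O(\eps\alpha(e_l+f_l)).\label{eq:p}
\end{align}
For $k<l<L$ there is $g_{l+1}\in[\kappa c_{l+1},c_{l+1}]$ such that
\begin{align}
e_{l+1}&=\beta^2[S_l,S_l]_l+\gamma g_{l+1}+O(\eps\alpha e_l),\label{eq:e}\\
z_{l+1}&=\beta[S_l,T_l-\alpha S_l]_l+O(\eps\alpha(e_l+f_l)),\label{eq:z}\\
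f_{l+1}&=[T_l-\alpha S_l,T_l-\alpha S_l]_l+O(\eps\alpha(e_l+f_l)).\label{eq:f}
\end{align}
The absolute values of all these remainders, summed over the layers, total at most $C\eps w$.
\end{proposition}

\begin{proof}
\emph{Step 1 (energies).} Let $v,v'$ be columns of $(V_l,V_l')$, possibly equal, and put $\Gamma=\E_\Xi[v'v^\top]$. By Lemma~\ref{lem:net}(b), $\nr\Gamma=O_*(1)$. The matrix $\Gamma$ is determined by the past, because $O_{l+1}^\top\Xi_l$ has the same second moments as $\Xi_l$. Moreover $\E_\Xi[\delta_{l+1}^\top B\delta_{l+1}']=\tr(JBJ'\Gamma)$. A matrix of bounded nuclear norm contributes only $O_*(1)$ to such a trace. The second formula of Lemma~\ref{lem:jac} therefore gives
\begin{equation}\label{eq:energy}
\E[\delta_{l+1}^\top G_{l+1}\delta_{l+1}]=\E[v_l^\top Q_lv_l]+o(d).
\end{equation}
So $c_{l+1}$ and $p_{l+1}$ are the two values of $\E[v_l^\top Q_lv_l]/d$. For $l=L$ this holds by definition.

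\emph{Step 2 (two distinct inputs).} Take two distinct inputs, each from the calibration set or new. The matrices $V_l^\top BV_l$, $V_l^\top BV_l'$ and $V_l'^\top BV_l'$ have squared Frobenius norms $O_*(d^3)$. By exchangeability, $v^\top Bv'$ has $L^2$ norm $O(\sqrt d)$. The same then holds for $\tr(B\Gamma)$ and $\tr\Gamma$.

The variable $x_{l+1}^\top B'x_{l+1}'$ is $\mathcal G$-measurable and $O_*(\sqrt d)$. Condition on $\mathcal G$ and apply the first formula of Lemma~\ref{lem:jac}. Then condition on the past and apply Lemma~\ref{lem:act}(b). With H\"older's inequality for the remainders,
\begin{align}
\E\bigl[(\delta_{l+1}^\top B\delta_{l+1}')(x_{l+1}^\top B'x_{l+1}')\bigr]
&=a^2\,\E\bigl[\tr(B\Gamma)\,x_{l+1}^\top B'x_{l+1}'\bigr]+o(d)\notag\\
&=a^4\,\E\bigl[(v^\top Bv')(u^\top B'u')\bigr]+o(d).\label{eq:pair}
\end{align}

\emph{Step 3 (summing over pairs).} Put $P=V_lY_l^\top/N$ and $P'=\E_x[v_ly_l^\top]$, and write $\{P,P'\}=a^2\E\ntr(M_l^\top P^\top G_{l+1}P'M_l)$. Take $B=G_{l+1}$ and $B'=\Sigma_{l+1}^{-1}$. Each of $e_{l+1},z_{l+1},f_{l+1}$ is $1/d$ times an average of the left side of \eqref{eq:pair} over pairs of inputs. Since $a\Sigma_{l+1}^{-1/2}u_l=M_l^\top y_l$, we get
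\begin{equation}\label{eq:sum}
z_{l+1}=\{P,P'\},\qquad f_{l+1}=\{P',P'\},\qquad e_{l+1}=\{P,P\}+\gamma g_{l+1}.
\end{equation}
The last term accounts for the $N$ pairs of equal inputs, to which \eqref{eq:pair} does not apply. By Lemma~\ref{lem:net}(a), they contribute $\gamma c_{l+1}$ to $e_{l+1}$ and $\gamma a^2\ntr(M_l^\top M_l)\E[v_l^\top G_{l+1}v_l]/d$ to $\{P,P\}$. Hence
\begin{equation}\label{eq:g}
g_{l+1}=c_{l+1}-a^2\ntr(M_l^\top M_l)\,\E[v_l^\top G_{l+1}v_l]/d ,
\end{equation}
with $v_l$ taken on a calibration input. This lies in $[\kappa c_{l+1},c_{l+1}]$ by \eqref{eq:M} and \eqref{eq:energy}.

\emph{Step 4 (rounding and correction).} Suppose that $\nr S=O_*(1)$, that $Z$ is near the identity and that $G\succeq0$ has bounded norm. In the seminorm $|S|^2=\E\ntr(S^\top GS)$,
\begin{equation}\label{eq:near}
|S(Z-I)|\le C\eps|S|+o(1).
\end{equation}
At $l=k$ we have $v_k=\Theta y_k$, where $\Theta=O_{k+1}^\top E_kO_k\Sigma_k^{1/2}$. This matrix satisfies $\nr\Theta=O_*(1)$ and $\E[\Theta^\top B\Theta]=\ntr(B)\,\Omega_k$. Also $P=\Theta H_k$ and $P'=\Theta\bar H_k$. The initial values follow from \eqref{eq:energy}, \eqref{eq:sum}, \eqref{eq:near} and $\ntr Q_k=\chi\ntr G_{k+1}$.

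At $l>k$, dropping the index, $v=A(\delta-\alpha SRy)$. Therefore
\begin{align*}
c_{l+1}&=c_l-2\alpha\ip S{SR}+\alpha^2\ip{SR}{SRH},& P&=A(S-\alpha SRH),\\
p_{l+1}&=p_l-2\alpha\ip T{SR}+\alpha^2\ip{SR}{SR\bar H},& P'&=A(T-\alpha SR\bar H).
\end{align*}
The matrices $R$, $RH$ and $R\bar H$ are near the identity, and $\nr S=O_*(1)$. Now \eqref{eq:sum}, \eqref{eq:near} and Cauchy--Schwarz give \eqref{eq:c}--\eqref{eq:f}. They also give
\begin{equation}\label{eq:fcontr}
\sqrt{f_{l+1}}\le\sqrt{1-\kappa}\,\bigl(\sqrt{f_l}+2\alpha\sqrt{e_l}\bigr).
\end{equation}

\emph{Step 5 (the remainders do not accumulate).} Since $1-\beta^2\ge\alpha$, \eqref{eq:c} gives $\alpha_le_l\le2(c_l-c_{l+1})$ for small $\eps$. As $c_{L+1}\ge0$, it follows that $\sum_l\alpha_le_l\le Cw$. Minkowski's inequality in $\ell^2$, applied to \eqref{eq:fcontr}, then gives $\sum_lf_l\le Cw$.
\end{proof}

Step~5 is the source of the uniformity in depth. Every remainder is charged to calibration error that the correction removes, and that error can be removed only once.

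\section{Full strength: a conservation law}\label{sec:full}

\begin{theorem}[Conservation law]\label{thm:cons}
Assume (H1)--(H3). Then $\cR^{\base}=\cB+o(1)$. For QEP with $\alpha=1$, at every depth,
\begin{equation}\label{eq:cons}
\cR^{\qep}+\cC^{\qep}\simeq2\,\cI .
\end{equation}
Moreover there are numbers $\kappa_k\in[\kappa,1]$ such that
\[
\cC^{\qep}\simeq\sum_{k=1}^L(1-\theta_k)w_k\,e^{-\kappa_k\gamma(L-k)},\qquad
\cR^{\qep}\simeq\sum_{k=1}^L(1-\theta_k)w_k\bigl(2-e^{-\kappa_k\gamma(L-k)}\bigr).
\]
\end{theorem}

\begin{proof}
With $\alpha=0$, \eqref{eq:p} gives $p_{L+1}=w$, which proves the first claim. Let $\alpha=1$. For $k=L$ the claims are the initial values in Proposition~\ref{prop:rec}, so let $k<L$. Adding \eqref{eq:c} and \eqref{eq:p} cancels $e_l$:
\[
c_{L+1}+p_{L+1}=2w-2\sum_{l=k+1}^Lz_l+O(\eps w).
\]
Since $\beta=0$, \eqref{eq:z} gives $\sum_{l\ge k+2}|z_l|\le C\eps w$. The right side is therefore $2(1-\theta_k)w+O(\eps w)$. Summing over $k$ proves \eqref{eq:cons}.

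Next, $c_{k+2}=(1-\theta_k)w+O(\eps w)$. For $l\ge k+2$, \eqref{eq:c} and \eqref{eq:e} give $c_{l+1}=c_l-\gamma g_l$, up to remainders of total size $C\eps w$, where $\kappa c_l\le g_l\le c_l$. Up to $O(\eps w)$, $c_{L+1}$ thus lies between $(1-\gamma)^{L-k-1}c_{k+2}$ and $(1-\kappa\gamma)^{L-k-1}c_{k+2}$. Finally, $|(1-x)^{m-1}-e^{-xm}|\le Cx$ for $0\le x\le\frac12$, uniformly in $m\ge1$. This gives the formula for $\cC^{\qep}$, and \eqref{eq:cons} gives the one for $\cR^{\qep}$.
\end{proof}

When $\gamma L\to0$, both errors approach $\cI$, which justifies calling it the unlimited-data error. For the opposite regime, put
\[
\mathcal L=\sum_{k}w_k\,e^{-\kappa\gamma(L-k)} .
\]
This measures the rounding error made in the last $O(N/d)$ layers. If $w_k$ is non-increasing in $k$, then $\mathcal L\le C\cB/(\gamma L)$. This covers steps chosen so that all layers contribute equally. It also covers Gaussian or orthogonal weights with $\nu_k=1$, for which $w_k=\chi^{L-k}+o(1)$.

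Whenever $\mathcal L\ll\cB$, the calibration error is negligible and the error on new inputs is close to $2\cI$. Full compensation then helps if $\cI<\cB/2$ and hurts if $\cI>\cB/2$, up to the stated remainders.

\begin{corollary}[Deep ReLU networks]\label{cor:relu}
Let $\sigma$ be ReLU and $\alpha=1$. For all weights and inputs satisfying (H2) and (H3),
\[
\cC^{\qep}\le\mathcal L+C\eps\cB+o(1),\qquad
\cR^{\qep}\ge(1+\kappa-C\eps)\,\cR^{\base}-\mathcal L-o(1).
\]
\end{corollary}

\begin{proof}
The first bound is part of Theorem~\ref{thm:cons}. By \eqref{eq:w}, $\theta_k\le(1-\kappa)/2$, so $2\cI\ge(1+\kappa)\cB$. Now use \eqref{eq:cons}.
\end{proof}

No fixed large ratio $N/d$ protects a sufficiently deep network. The calibration set gives no warning, since on it the quantized network appears almost exact.

\section{Every strength: the law and its threshold}\label{sec:alpha}

In the orthogonal model the recursion can be solved for all strengths. With $\beta=1-\alpha$, put
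\[
s=\frac{1-\theta}{1-\theta\beta^2},\qquad r=\frac{2(1-\theta)}{(1+\beta)(1-\theta\beta)},\qquad\mu=(1-\beta^2)s,
\]
and
\begin{equation}\label{eq:Phi}
\Phi(\alpha,\tau)=r-(r-s)\,e^{-\mu\tau}.
\end{equation}

\begin{theorem}[Closed form]\label{thm:law}
Consider the orthogonal model with $\gamma$ small and any damping $\lambda>0$. Run QEP with strength $\alpha_0\in[0,1]$, and let $\alpha=\alpha_0/(1+\lambda)$ be the effective strength. Then
\[
\cR^{\qep}=\sum_kw_k\,\Phi\bigl(\alpha,\gamma(L-k)\bigr),\qquad \cC^{\qep}=\sum_kw_k\,s\,e^{-\mu\gamma(L-k)},
\]
each up to an error of at most $C\sum_kw_k\bigl(\sqrt\gamma+e^{-(L-k)/C}\bigr)+o(1)$.

In particular, use the same entrywise step in all layers. Let $d\to\infty$, and then let $L\to\infty$ with $\gamma L\to\tau<\infty$. Then $\cR^{\qep}/\cR^{\base}\to\Phi(\alpha,\tau)$.
\end{theorem}

\begin{proof}
Here $\Sigma_l=I$. The proof of Lemma~\ref{lem:net}(c) shows that $(1+\lambda)R_l$ is near the identity with $\eps=\sqrt\gamma$, for any $\lambda>0$. So Proposition~\ref{prop:rec} holds with strength $\alpha$ and this $\eps$.

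All $G_l$ are multiples of $I$, with $G_l=Q_l=\chi G_{l+1}$, and $M_l=aA_l^\top$. Hence $[\cdot,\cdot]_l=\theta\ip\cdot\cdot_l$ and $\theta_k=\theta$. By \eqref{eq:g}, $g_l=(1-\theta)c_l$. The term $k=L$ is covered by the error bound, so take $k<L$ and normalize $w=1$. Up to remainders of total size $O(\eps)$,
\begin{align*}
c_{l+1}&=c_l-(1-\beta^2)e_l,& e_{l+1}&=\theta\beta^2e_l+\gamma(1-\theta)c_{l+1},\\
p_{l+1}&=p_l-2\alpha z_l+\alpha^2e_l,& z_{l+1}&=\theta\beta(z_l-\alpha e_l).
\end{align*}
Define $e_{L+1}$ and $z_{L+1}$ by these equations. Put
\[
\omega=\frac{\alpha(1+\theta\beta)}{(1+\beta)(1-\theta\beta)},\qquad
\phi_l=p_l+\omega c_l-\frac{2\alpha}{1-\theta\beta}\,z_l,\qquad
\psi_l=c_l-\frac{1-\beta^2}{1-\theta\beta^2}\,e_l .
\]
Substitution gives, again up to remainders of total size $O(\eps)$,
\[
\phi_{l+1}=\phi_l,\qquad\psi_{l+1}=\psi_l-\mu\gamma c_{l+1},\qquad\phi_{k+1}=r,\qquad\psi_{k+1}=s .
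\]
We have $|c_{l+1}-\psi_l|\le C\alpha e_l$ and $\sum_l\alpha e_l\le C$. So $c_{l+1}$ may be replaced by $\psi_l$ in the second equation, at a total cost $O(\gamma)$. With $m=L-k$, it follows that
\[
\phi_{L+1}=r+O(\eps),\qquad\psi_{L+1}=s\,e^{-\mu\gamma m}+O(\eps).
\]

It remains to bound the boundary terms. By \eqref{eq:e}, $e_{l+1}\le(\theta+C\eps)e_l+C\gamma$, where $\theta<1$. Together with \eqref{eq:fcontr}, this gives $e_l+f_l\le C(\gamma+e^{-(l-k)/C})$. Since $|z_l|\le e_l+f_l$, both $e_{L+1}$ and $|z_{L+1}|$ are at most $C(\gamma+e^{-m/C})$. Within the stated error, therefore, $c_{L+1}=se^{-\mu\gamma m}$ and $p_{L+1}=r-\omega c_{L+1}$. The identity $\omega s=r-s$ gives \eqref{eq:Phi}.

For equal steps, $w_k$ is proportional to $\chi^{L-k}$ with $\chi>1$. The normalized weights then concentrate on bounded $k$, which gives the last claim.
\end{proof}

\begin{corollary}[Safe strengths]\label{cor:phase}
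Let $\theta>0$ and $0<\alpha\le1$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt]
\item $\Phi(\alpha,\tau)<1$ for all $\tau\ge0$ if and only if $\alpha\le3-1/\theta$. Otherwise $\Phi(\alpha,\tau)>1$ exactly when $\tau>\mu^{-1}\log\frac{r-s}{r-1}$. Thus every strength is safe if $\theta\ge\frac12$, and none is if $\theta\le\frac13$.
\item For every $\tau>0$, full strength is not optimal, and $\min_{0\le\alpha\le1}\Phi(\alpha,\tau)>1-\theta$.
\item If $\theta>\frac13$, the best strength at $\tau=\infty$ is $(3\theta-1)/(2\theta)$. It gives the ratio $8\theta(1-\theta)/(1+\theta)^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
As $\tau$ grows, $\Phi$ increases strictly from $s<1$ to $r$. The sign of $1-r$ is that of
\[
(1+\beta)(1-\theta\beta)-2(1-\theta)=\alpha\,(3\theta-1-\theta\alpha),
\]
which gives (i). For (ii), $s$ and $\mu$ are even in $\beta$, so $\partial_\beta\Phi=-2(1-\theta)^2(1-e^{-\mu\tau})<0$ at $\beta=0$. Also $\Phi>s\ge1-\theta$ for $\alpha>0$, and $\Phi=1$ for $\alpha=0$. Part (iii) follows by maximizing $(1+\beta)(1-\theta\beta)$.
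\end{proof}

For ReLU the threshold in (i) is $4/\pi-1\approx0.273$. Full strength becomes harmful at $Ld\approx1.37N$, and half strength at $Ld\approx4.39N$. Unlimited data would remove $36.7\%$ of the error. When $Ld\gg N$, the best constant strength removes $0.5\%$.

One might blame the reuse of a single calibration set by all layers. In fact, reuse is what limits the loss to a factor of two.

\begin{proposition}[Fresh calibration sets]\label{prop:fresh}
In the orthogonal model, let $\alpha=1$, and let each layer be corrected and rounded with its own independent set of $N$ inputs. If $\gamma L\le\tau_0$, then, with $C$ depending also on $\tau_0$,
\[
\cR^{\qep}\simeq w_L+(1-\theta)\sum_{k<L}w_k\,e^{(1-\theta)\gamma(L-k)} .
\]
\end{proposition}

\begin{proof}
Lemma~\ref{lem:net} holds, with the same proof, for finitely many sets of $N$ inputs. So do \eqref{eq:p}, \eqref{eq:f} and the initial values of $p$ and $f$. Given the teacher and everything used before layer $l$, $S_l$ is now an average of $N$ independent terms with mean $T_l$. Hence $z_l=f_l$ and $e_l=f_l+\gamma p_l$. Up to remainders $O(\eps(f_l+\gamma p_l))$,
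\[
p_{l+1}=p_l-f_l+\gamma p_l,\qquad f_{l+1}=\theta\gamma p_l ,
\]
where the second equation defines $f_{L+1}$. Take $w=1$. These equations give $p_l\le e^{2\tau_0}$, $\sum_lf_l\le C$, and $f_l\le C\eps$ for $l\ge k+2$. The quantity $p_l-f_l$ starts at $1-\theta$. At each layer it is multiplied by $1+(1-\theta)\gamma$, up to remainders of total size $C\eps$.
\end{proof}

\section{One-step compensation}\label{sec:one}

In the proof of Theorem~\ref{thm:cons}, all of the gain on the error of layer $k$ arises at layer $k+1$, and all of the loss arises later. The scheme ONE keeps the first correction and omits the others. Like QEP, it needs one extra forward evaluation and one regression per layer.

\begin{theorem}[Calibration independent of depth]\label{thm:one}
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=2pt]
\item Under (H1)--(H3), $\cR^{\one}\simeq\cI$ at every depth.
\item Assume (H1) and (H2), with orthogonal $A_l$ and entrywise rounding. In place of (H3), let the input have \emph{any} distribution on the sphere of radius $\sqrt d$, independent of the weights. Put $w_k=\nu_k\chi^{L-k}$. For all $\gamma,\lambda>0$, we have $\cR^{\base}=\sum_kw_k+o(1)$ and
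\[
\cR^{\one}\le w_L+\Bigl(1+\frac\gamma\lambda\Bigr)^2\Bigl(1-\frac\theta{1+\lambda}\Bigr)\sum_{k<L}w_k+o(1),
\]
uniformly over the input distribution.
\end{enumerate}
\end{theorem}

With $\lambda=\sqrt\gamma$, the factor in (b) is $(1+\sqrt\gamma)(1+\sqrt\gamma-\theta)$. For ReLU it is below $1$ when $N\ge25d$, and it is about $0.807$ at $N=100d$. It tends to $1-\theta$ as $\gamma\to0$. By (a), that limit is attained for isotropic Gaussian inputs.

\begin{proof}
We return to the neuron bases. The derivative of $\Xh_l-X_l^\circ$ at $t=0$ is $\sigma'(W_{l-1}X_{l-1})\odot E_{l-1}X_{l-1}$, which involves $\Xi_{l-1}$ only. The contribution of $\Xi_k$ therefore follows \eqref{eq:lin} with $\alpha_{k+1}=1$ and all other strengths zero.

(a) For $k<L$, \eqref{eq:p} gives $p_{L+1}=p_{k+2}=w-2\theta_kw+\theta_kw+O(\eps w)$. Sum over $k$.

(b) Lemma~\ref{lem:act}, applied with an auxiliary $u'$, gives $\nr{x_l}^2=d+O_*(\sqrt d)$. For $l\ge2$ the coordinates of $x_l$ are $O_*(1)$. For every $p$, outside an event of probability $O(d^{-p})$, we thus have $|\nr{x_l}^2/d-1|\le d^{-1/4}$ and, for $l\ge2$, $\nr{x_l}_\infty\le d^{1/4}$. All quantities below are bounded by a power of $d$, so that event can be ignored. The last layer contributes $w_L+o(1)$. Fix $k<L$ and take $\nu_k=1$.

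\emph{Step 1 (leave one out).} Write $W=W_k$, $E=E_k$ and $\delta=\sigma'(Wx_k)\odot Ex_k$. The correction is the ridge regression of $\delta$ on $x_{k+1}$ over the calibration set, with penalty $N\lambda\fro{\cdot}^2$. Let $\rho$ be its residual on the new input. Let $\rho^+$ be the residual on that input when it is added to the regression, with the same penalty. By the Sherman--Morrison formula,
\[
\rho=\bigl(1+x_{k+1}^\top(X_{k+1}X_{k+1}^\top+N\lambda I)^{-1}x_{k+1}\bigr)\rho^+ ,
\]
and the scalar factor is at most $1+\gamma/\lambda+o(1)$. The $N+1$ inputs are exchangeable, and the enlarged regression minimizes its objective. For any matrix $Z$ depending only on the teacher and on $E$, this gives
\[
\E\nr{\rho^+}^2\le\E\nr{\delta-Zx_{k+1}}^2+\lambda\,\E\fro Z^2 .
\]

\emph{Step 2 (a comparison matrix).} Take $Z=\zeta EW^\top$ with a scalar $\zeta$. Put $u=Wx_k$ and $D=\diag\sigma'(u)$. Averaging over $E$, and then over $W$,
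\begin{align*}
\E\nr\delta^2&=\E\bigl[\ntr(D^2)\nr{x_k}^2\bigr]=\chi d+o(d),\\
\E\ip\delta{EW^\top x_{k+1}}&=\E\bigl[\ntr(D)\ip u{\sigma(u)}\bigr]=a^2d+o(d).
\end{align*}
Also $\E\nr{EW^\top x_{k+1}}^2=d+o(d)$ and $\E\fro E^2=d$. With $\zeta=a^2/(1+\lambda)$ we obtain
\[
\frac{\E\nr\rho^2}{d}\le\Bigl(1+\frac\gamma\lambda\Bigr)^2\chi\Bigl(1-\frac\theta{1+\lambda}\Bigr)+o(1).
\]

\emph{Step 3 (propagation).} Coordinate $i$ of $\rho$ is linear in row $i$ of $E$, with coefficients that do not depend on $E$. So $\E_\Xi\ip\rho{x_{k+1}}^2\le\nr{x_{k+1}}_\infty^2\E_\Xi\nr\rho^2$. The component of $\rho$ along $x_{k+1}$ therefore has mean square $o(d)$.

Suppose that an error $\rho$ with these properties enters a layer $l<L$, and let $\rho_\perp$ be its component orthogonal to $x_l$. The matrix $W_l$ is Haar and independent of $(\rho,x_l)$. Given these and $u_l$, the vector $W_l\rho_\perp$ is uniform on a sphere in $u_l^\perp$. With $D=\diag\sigma'(u_l)$, the conditional mean square of $DW_l\rho_\perp$ is thus $(\ntr(D^2)+O(1/d))\nr{\rho_\perp}^2$. That of its component along $x_{l+1}$ is $O(\nr\rho^2/d)$. Moreover $\E[\ntr(D^2)\mid\rho,x_l]\to\chi$, uniformly outside the ignored event.

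So each later nonlinearity multiplies the mean square by $\chi$, up to $o(d)$, and keeps the component along the activation negligible. The last layer is an isometry. This proves the bound for ONE. The same argument with $\delta$ in place of $\rho$ gives the value for BASE.
\end{proof}

\section{Relation to experiments}\label{sec:exp}

We ran no experiments; Table~\ref{tab:map} evaluates the formulas above. The regime in which $\gamma$ is small and $\gamma L$ is not small occurs in practice. The calibration set of \cite{qep} has $128\times2048$ tokens. For width $8192$ and $80$ blocks this gives $\gamma=1/32$, and $\gamma L=2.5$ even if each block is counted as one layer.

Several reports agree with the law qualitatively. As collected in \cite{guo}, half strength outperformed full strength on Llama-2-7B, and the correction used in \cite{watersic} became unstable in deeper layers. The experiments of \cite{qronos} reset the quantized activations to the original ones at every block. This too shortens the memory of the correction, and it is the closest precedent we know for ONE. The difference is that ONE keeps the quantized trajectory and moves the reference.

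The numerical thresholds should not be carried over to language models. In the 8B experiments of \cite{guo}, heavily damped half-strength compensation helps although $N<d$. Those models have residual connections, and nothing ensures that their activations are well conditioned.

\section{Limitations and open questions}

\begin{itemize}[leftmargin=*,itemsep=2pt]
\item The neuron bases are random and the activation is centred. Some hypothesis on the network is needed for a positive guarantee, by the counterexamples of \cite{guo}. Uncentred ReLU, attention and residual connections are not treated.
\item The width tends to infinity first, and we give no rate in $d$. The step must be small enough for the given depth. Coarse and bounded codebooks are outside the model.
\item Apart from Theorem~\ref{thm:one}(b), the results carry a remainder of order $\sqrt\gamma$ relative to $\cB$. They are not informative when $N$ is close to $d$.
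\item The closed form concerns orthogonal weights and a constant strength. Proposition~\ref{prop:rec} covers arbitrary schedules, but we have not found the best one.
\end{itemize}

\section{Related work}

Matching the original pre-activations from quantized inputs appears already in the path-following quantizer of \cite{gpfq}, whose stochastic version has full-network error bounds \cite{spfq}. The strength parameter, and the suggestion that it controls overfitting, are from \cite{qep}. The use of dither to compare two complete trajectories is from \cite{guo}. That paper finds a gain of $10\log_{10}L$~dB in a linear model. By \eqref{eq:w} and Theorem~\ref{thm:cons}, a nonlinearity caps the gain of full compensation on new inputs at $10\log_{10}\frac{\chi}{\chi-a^2}$~dB, at any depth.

The factor $\chi$ is the usual rate of signal propagation \cite{poole}. Replacing an activation by its linear part plus independent noise is the Gaussian equivalence principle \cite{pennington,fanwang,schroder}, from which the recursion for $\Sigma_l$ is familiar. Here we need a version for errors that have been fitted repeatedly to the same samples, and Lemmas~\ref{lem:act}--\ref{lem:net} supply it.

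For a single regression, the symmetry between training gain and test loss is Akaike's \cite{akaike}. Theorem~\ref{thm:cons} shows that it persists through arbitrarily many dependent regressions, even when their total number of regressors far exceeds $N$. At $\theta=0$, the constant $\omega$ in the proof of Theorem~\ref{thm:law} becomes $\alpha/(2-\alpha)$, the misadjustment of the normalized LMS filter \cite{slock}. The leave-one-out step in Theorem~\ref{thm:one}(b) follows standard analyses of ridge regression \cite{mourtada}. Its comparison matrix uses the observation of \cite{arora} that a random layer is approximately reversed by its transpose.

\section{Conclusion}

In the networks studied here, the benefit of compensation on new inputs is governed by the ratio $Ld/N$ of neurons to calibration samples. When this ratio is large, full compensation erases the calibration error and doubles the unlimited-data error on new inputs. For ReLU the doubling outweighs the gain, and in the orthogonal model a smaller constant strength recovers almost none of it. Compensating each rounding error once, at the next layer, keeps the whole gain with a calibration set whose size does not depend on the depth.

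\appendix
\section{A step that does not shrink with the width}\label{app:step}

The definitions of $\cR$ and $\cC$ take $t\to0$ at fixed width. The limits can be taken in the other order, in which units are allowed to change state.

\begin{proposition}
Assume (H1)--(H3) and entrywise rounding. For BASE and QEP,
\[
\lim_{t\downarrow0}\ \limsup_{d\to\infty}\ \Bigl|\frac{\E\nr{\widehat u_L-u_L}^2}{t^2d}-\cR\Bigr|=0 .
\]
The same holds on a calibration input, with $\cC$ in place of $\cR$.
\end{proposition}

\begin{proof}
Work in the neuron bases, and let bold letters collect the $N$ calibration inputs and $N$ new inputs. Write $Z=\tilde o(s)$ if every $L^p$ norm of $Z/s$ tends to zero in the displayed double limit. We show by induction that
\[
\widehat{\mathbf X}_l=\mathbf X_l+t\boldsymbol\Delta_l+\mathbf Z_l,\qquad\fro{\mathbf Z_l}=\tilde o(td).
\]
This is trivial for $l=1$. Assume it at $l$ and drop the index.

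We have $\nr\Psi\le(4N\lambda)^{-1/2}$, and differentiation shows that $\Psi$ is $3/(N\lambda)$-Lipschitz in the Frobenius norm. Also $\nr\Delta=O_*(\sqrt d)$ by Lemma~\ref{lem:net}(b). In the decomposition
\[
(\Xh-X)\Psi(\Xh)=t\Delta\Psi(X)+t\Delta\bigl(\Psi(\Xh)-\Psi(X)\bigr)+Z\Psi(\Xh),
\]
the last two terms therefore have Frobenius norm $\tilde o(t\sqrt d)$. Thus $\Wh=W+t\dot W+Z^W$, where $\dot W=E-\alpha W\Delta\Psi(X)$ has norm $O_*(1)$ and $\fro{Z^W}=\tilde o(t\sqrt d)$. Moreover $\nr{\Wh}=O_*(1)$, because $\nr{\Xh\Psi(\Xh)}\le1$ and $\nr X=O_*(\sqrt d)$. It follows that
\[
\Wh\widehat{\mathbf X}-W\mathbf X-t\mathbf V=t^2\dot W\boldsymbol\Delta+Z^W(\mathbf X+t\boldsymbol\Delta)+\Wh\mathbf Z
\]
has Frobenius norm $\tilde o(td)$. For $l=L$ this proves the proposition.

For $l<L$, let $u$ be an entry of $W\mathbf X$ and $v$ the corresponding entry of $\mathbf V$. All such $u$ have the same law, which converges to the standard Gaussian. By Lemma~\ref{lem:net}(b), $v=O_*(1)$, uniformly over the entries. The quantity
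\[
t^{-1}\bigl|\sigma(u+tv)-\sigma(u)-t\sigma'(u)v\bigr|
\]
is at most $C|v|$. It tends to zero in probability in the double limit, since $\sigma$ is $C^1$ outside a finite set. It is therefore $\tilde o(1)$, uniformly over the entries. Summing over the $2dN$ entries, and using the Lipschitz property of $\sigma$ for the remainder above, completes the induction.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{akaike} H.~Akaike. Statistical predictor identification. \emph{Ann. Inst. Statist. Math.} 22, 1970.
\bibitem{qep} Y.~Arai and Y.~Ichikawa. Quantization error propagation: Revisiting layer-wise post-training quantization. \emph{NeurIPS}, 2025. arXiv:2504.09629.
\bibitem{arora} S.~Arora, Y.~Liang and T.~Ma. Why are deep nets reversible: A simple theory, with implications for training. arXiv:1511.05653, 2015.
\bibitem{fanwang} Z.~Fan and Z.~Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. \emph{NeurIPS}, 2020.
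\bibitem{gptq} E.~Frantar, S.~Ashkboos, T.~Hoefler and D.~Alistarh. GPTQ: Accurate post-training quantization for generative pre-trained transformers. \emph{ICLR}, 2023.
\bibitem{george} E.~George and R.~Saab. Generalization behavior of OPTQ and the role of regularization. arXiv:2609.31560, 2026.
\bibitem{graystockham} R.~M. Gray and T.~G. Stockham. Dithered quantizers. \emph{IEEE Trans. Inform. Theory} 39, 1993.
\bibitem{guo} T.~Guo. When does compensating inherited quantization error help? Mean-square guarantees for layer-wise quantization and their limits. arXiv:2610.16020, 2026.
\bibitem{gptaq} Y.~Li, R.~Yin, D.~Lee, S.~Xiao and P.~Panda. GPTAQ: Efficient finetuning-free quantization for asymmetric calibration. \emph{ICML}, 2025.
\bibitem{watersic} E.~Lifar, S.~Savkin, O.~Ordentlich and Y.~Polyanskiy. WaterSIC: Information-theoretically (near) optimal linear layer quantization. arXiv:2603.04956, 2026.
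\bibitem{gpfq} E.~Lybrand and R.~Saab. A greedy algorithm for quantizing neural networks. \emph{J. Mach. Learn. Res.} 22, 2021.
\bibitem{meckes} E.~Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{mourtada} J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design. \emph{C. R. Math.} 360, 2022.
\bibitem{pennington} J.~Pennington and P.~Worah. Nonlinear random matrix theory for deep learning. \emph{NeurIPS}, 2017.
\bibitem{poole} B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein and S.~Ganguli. Exponential expressivity in deep neural networks through transient chaos. \emph{NeurIPS}, 2016.
\bibitem{nestquant} S.~Savkin, E.~Porat, O.~Ordentlich and Y.~Polyanskiy. NestQuant: Nested lattice quantization for matrix products and LLMs. \emph{ICML}, 2025.
\bibitem{schroder} D.~Schr\"oder, H.~Cui, D.~Dmitriev and B.~Loureiro. Deterministic equivalent and error universality of deep random features learning. arXiv:2302.00401, 2023.
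\bibitem{slock} D.~T.~M. Slock. On the convergence behavior of the LMS and the normalized LMS algorithms. \emph{IEEE Trans. Signal Process.} 41, 1993.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{yaskov} P.~Yaskov. A short proof of the Marchenko--Pastur theorem. \emph{C. R. Math.} 354, 2016. arXiv:1506.04922.
\bibitem{qronostheory} H.~Zhang, S.~Zhang, I.~Colbert and R.~Saab. Provable post-training quantization: Theoretical analysis of OPTQ and Qronos. arXiv:2508.04853, 2025.
\bibitem{spfq} J.~Zhang and R.~Saab. SPFQ: A stochastic algorithm and its error analysis for neural network quantization. arXiv:2309.10975, 2023.
\bibitem{qronos} S.~Zhang, H.~Zhang, I.~Colbert and R.~Saab. Qronos: Correcting the past by shaping the future\ldots\ in post-training quantization. \emph{ICLR}, 2026. arXiv:2505.11695.
\end{thebibliography}

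\end{document}
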